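\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,listings,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\RN}{\operatorname{RN}}
\newcommand{\F}{\mathbb{F}}
\title{Exact integer division by an invariant divisor using one round-to-nearest fused multiply-add}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When integer division is done in floating-point arithmetic, the work that depends only on the divisor can be hoisted out of a loop. We ask how large the dividends can be if the loop retains just one fused multiply-add, in binary precision $p\ge8$ with rounding to nearest even, and one rounding to an integer.

If that last rounding may be a floor or a ceiling, according to the divisor, every positive divisor can be handled for all dividends from $0$ to $2^p$. With truncation alone the range becomes $\frac{\sqrt{65}-1}{8}\,2^p$, and with conversion to nearest even it becomes $2^{p-1}-1$. The first bound is optimal and the other two are asymptotically optimal. We also characterize the divisors for which truncation cannot handle all $p$-bit dividends; in double precision, the smallest is~$115$.
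\end{abstract}

\section{Introduction}
Monniaux and Pain~\cite{MP} implement integer division on a processor that has no divider, using a floating-point reciprocal and fused multiply-adds (fma) that round to nearest. One advantage of their code is that much of it depends only on the divisor~$b$, so a compiler can move that part out of a loop. What stays in the loop is still substantial. Even for a 32-bit dividend~$a$, it multiplies by the reciprocal, converts to an integer, computes a remainder, tests its sign and adjusts the quotient.

This suggests a question. Allow any precomputation on $b$, producing two floating-point numbers $y$ and $z$, and keep in the loop only
\[
  q = C\bigl(\RN(ay+z)\bigr),
\]
where $\RN$ rounds to the nearest $p$-bit floating-point number and $C$ rounds to an integer. \emph{Up to which bound on $a$ can one obtain $q=\lfloor a/b\rfloor$, whatever the divisor?}

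If the fma could round downward, the answer would follow from Robison's multiply-add method for integers~\cite{Robison}, because rounding downward never changes a floor. Rounding to nearest does change it, by an amount that depends on the binade of the quotient. Under that rounding, the best correction-free range we know of in the literature is about $2^p/3$, for a plain multiplication~\cite{DFS}.

We find that the answer depends on $C$. Let $\kappa=(\sqrt{65}-1)/8=0.8827\ldots$ The following table is for nonnegative dividends and $p\ge8$; the $o(1)$ terms are for $p\to\infty$.

\begin{center}
\begin{tabular}{lll}
  Loop body & Every divisor works & Some divisor fails\\
            & for $a$ up to & on the range up to\\
  \hline
  multiplication, truncation & $(\kappa/2)\,2^p$ & $(\kappa/2+o(1))\,2^p$\\
  fma, conversion to nearest even & $2^{p-1}-1$ & $2^{p-1}+5\cdot2^{p/2}$\\
  fma, truncation & $\kappa\,2^p$ & $(\kappa+o(1))\,2^p$\\
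  fma, floor or ceiling & $2^p$ & $2^p+1$\\
\end{tabular}
\end{center}

The last line loses no bit at all. The reason is that rounding to nearest moves the point at which the output steps up to $k$ by an amount roughly proportional to~$k$, and so acts like an error in the slope~$y$. The floor and the ceiling see this error with opposite signs. One of the two therefore offsets the error made in rounding~$1/b$.

\section{Division Algorithms}
Let $p\ge8$, $u=2^{-p}$ and $\F=\{M2^E : M,E\in\mathbb Z,\ |M|<2^p\}$. The function $\RN$ rounds to the nearest element of $\F$, with ties to even.%
\footnote{The exponent range plays no part in \emph{binary32} ($p=24$) or \emph{binary64} ($p=53$). Our algorithms neither overflow nor underflow there, and our impossibility proofs only use the behavior of $\RN$ between $1/2$ and $2^p$.}
For $N\le2^p$, a pair $(y,z)\in\F^2$ is \emph{valid for $b$ on $[0,N]$}, with conversion $C$, if $C(\RN(ay+z))=\lfloor a/b\rfloor$ for all integers $0\le a\le N$. Signed operands can be treated through their absolute values, as in~\cite{MP}.

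If $b>N$, the pair $(0,0)$ is valid. If $b$ is a power of two, $(1/b,0)$ is valid with floor or truncation. For any other divisor, $3\le b<2^p$, we write
\[
  b=m2^e\quad(1<m<2),\qquad L=2^{p-e-1},\qquad K=\lfloor 2^p/b\rfloor .
\]
Since $2^p/b=2L/m$ is not an integer, $L\le K<2L/m$ and $K+1\le2L\le2^{p-1}$. The two floating-point neighbors of $1/b$ are $y^-=2^{-e-p}\lfloor2^{e+p}/b\rfloor$ and $y^+=y^-+2^{-e-p}$. We put
\[
  \rho=2^{e+p}\bmod b,\qquad d=\rho/2^e,\qquad d'=m-d,\qquad W^\pm=y^\pm/u,
\]
so that $by^-=1-du$ and $by^+=1+d'u$, with $0<d,d'<m$. Finally, for an integer $k\ge1$, $P(k)$ is the largest power of two strictly below~$k$. Thus $P(1)=1/2$, and $P(k)<k\le2P(k)$.

\subsection{Floor or Ceiling}
We take $y=\RN(1/b)$ and $\alpha=1-by$, and assume for now $b\le2^{p-1}$.
\begin{itemize}
\item If $\alpha\ge0$, we use $z=\alpha L$ and the floor.
\item If $\alpha<0$, we use $z=-1+u\bigl(\lfloor y/u\rfloor-\lceil d'L/2\rceil\bigr)$ and the ceiling.
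\end{itemize}

\begin{theorem}\label{th:full}
Every divisor $b\ge1$ has a pair that is valid on $[0,2^p]$ with the floor or with the ceiling. For $b\le2^{p-1}$, the pair above is one.
\end{theorem}

The range cannot be extended. The dividends $2^p$ and $2^p+1$ convert to the same floating-point number, and their quotients differ for every divisor $b>1$ of $2^p+1$.

When $b$ is known at compile time, the compiler emits the appropriate rounding instruction. Otherwise, the identity $\lceil t\rceil=-\lfloor-t\rfloor$ lets us store the choice in the signs of the constants. Algorithm~\ref{alg:setup} does so with conditional moves, and Algorithm~\ref{alg:loop} is the resulting loop body. Its last fma is exact because the remainder is an integer in $[0,b)$.

\begin{algorithm}
\caption{Hoisted part, \emph{binary64}, for an integer $1\le b\le2^{52}$ and $y=\RN(1/b)$}\label{alg:setup}
\begin{lstlisting}
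double alpha = fma(-b, y, 1.0);
double L  = ldexp(1.0, 52 - ilogb(b));
double zf = alpha * L;
double zc = (floor(y * 0x1p53) + floor(zf * 0x1p52))
            * 0x1p-53 - 1.0;
bool up = alpha < 0;
double c1 = up ? -y  : y;
double c0 = up ? -zc : zf;
double cb = up ? b   : -b;
\end{lstlisting}
\end{algorithm}

\begin{algorithm}
\caption{Loop body, for an integer $0\le a\le2^{53}$}\label{alg:loop}
\begin{lstlisting}
double t = floor(fma(a, c1, c0));
double q = fabs(t);        // quotient, if needed
double r = fma(t, cb, a);  // remainder, if needed
\end{lstlisting}
\end{algorithm}

\subsection{Truncation}
A C cast truncates, and this is often the only cheap conversion. The choice of $y$ is then governed by two inequalities:
\begin{align}
  (d-\tfrac12)(L-1)&<W^-, \tag{D}\\
  d'(n-1)+P(n)-\tfrac12&<W^+. \tag{$\mathrm U_n$}
\end{align}
If (D) holds, we use $y^-$ with the addend given in Lemma~\ref{lem:down}. For instance,
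\begin{lstlisting}
(int64_t) fma(a, 0x1.9999999999999p-4, 0.046875)
\end{lstlisting}
equals $\lfloor a/10\rfloor$ for all integers $0\le a\le2^{53}$. If (D) fails, we use $y^+$ with no addend.

\begin{theorem}\label{th:trunc}
With truncation, every divisor has a valid pair on $[0,\kappa2^p]$. For every $0<\varepsilon<1-\kappa$ and all large enough $p$, some divisor has no valid pair on $[0,(\kappa+\varepsilon)2^p]$.

If $z$ is required to be $0$, both statements hold with $\kappa/2$ in place of~$\kappa$.
\end{theorem}

So the addend is worth exactly one bit, asymptotically. Most divisors do better than the worst case. Call $b$ \emph{exceptional} if it has no valid pair on $[0,2^p-1]$ with truncation.

\begin{theorem}\label{th:exc}
Let $b<2^p$ not be a power of two.
\begin{enumerate}
\item The divisor $b$ is exceptional if and only if $(\mathrm D)$ and $(\mathrm U_K)$ both fail.
\item Fix $\eta>0$ and let $p\to\infty$ with $\eta p\le e\le(1-\eta)p$. The proportion of exceptional divisors between $2^e$ and $2^{e+1}$ tends to
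\[
  \delta=4-\frac{\sqrt{57}}2-\frac32\ln\frac{\sqrt{57}-3}4=0.0318\ldots
\]
\item The smallest exceptional divisor is $57$ for $p=24$, and $115$ for $p=53$.
\end{enumerate}
\end{theorem}

\subsection{Conversion to Nearest}
This is the conversion used in~\cite{MP}. For $b<2^{p-1}$ not a power of two, we take $y=\RN(1/b)$ and
\[
  n=\lfloor2^{p-1}/b\rfloor,\qquad c=\frac{n+P(n)}2,\qquad z=-\frac12+Zu,
\]
where $Z$ is a multiple of $1/2$ nearest to $\bigl(y/2+(1-by)c\bigr)/u$. For a power of two $b<2^{p-1}$, we take $y=1/b$ and $z=(1-b)/(2b)$.

\begin{theorem}\label{th:nearest}
With conversion to the nearest integer, ties to even, every divisor has a valid pair on $[0,2^{p-1}-1]$. If $b$ is not a power of two, $L\ge4$ and $(L+3)b\le2^p$, then $b$ has no valid pair on $[0,(L+3)b]$.
\end{theorem}

For $b=2^{\lfloor p/2\rfloor}+1$ we have $(L+3)b\le2^{p-1}+5\cdot2^{p/2}$, which is the entry in our first table. The theorem also shows that, with this conversion, neither $3$ nor $10$ can be handled for all $p$-bit dividends.

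\section{Proof of Correctness}
Unless stated otherwise, $b<2^p$ is not a power of two.

\subsection{Thresholds}
Given any $y\in\F$, put $\sigma=(by-1)/u$ and $W=y/u$. Then
\begin{equation}\label{eq:W}
  W=\frac{2L}m+\frac\sigma b,\qquad (kb-j)\,y=k+(\sigma k-jW)\,u .
\end{equation}
We have $\sigma=-d$ for $y^-$ and $\sigma=d'$ for $y^+$. From $W^-=2^{-e}\lfloor2^{e+p}/b\rfloor$ we get
\begin{equation}\label{eq:Wlow}
  W^+>W^-\ge K\ge L,\qquad W^-\ge2\lfloor2^{p-1}/b\rfloor .
\end{equation}

Let $1\le k\le2^{p-1}$ be an integer. Floating-point numbers between $P(k)$ and $2P(k)$ are spaced by $2P(k)u$, and positive integers up to $2^{p-1}$ have even significands. Hence
\begin{align}
  \RN(t)\ge k&\iff t\ge k-P(k)u,\label{eq:R1}\\
  \RN(t)>k-1&\iff t>k-1+P(k)u\qquad(k\ge2).\label{eq:R2}
\end{align}
The opposite signs in \eqref{eq:R1} and \eqref{eq:R2} are the effect described in the introduction.

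\begin{lemma}\label{lem:window}
Let $N\le2^p$ be an integer, $n=\lfloor N/b\rfloor$, $z=Zu\in\F$ and $\varphi(k)=\sigma k+P(k)$. If $(y,z)$ is valid on $[0,N]$ with truncation, then
\begin{equation}\label{eq:window}
  0\le\varphi(k)+Z<W\qquad(1\le k\le n).
\end{equation}
Conversely, suppose that \eqref{eq:window} holds, that $y>0$ and $z>-1$, and that $\varphi(n+1)+Z<jW$ for $j=(n+1)b-N$. Then the pair is valid with truncation, and also with the floor if $z\ge0$.
\end{lemma}
\begin{proof}
By \eqref{eq:W} and \eqref{eq:R1}, the output at $a=kb-j$ is at least $k$ if and only if $\varphi(k)+Z\ge jW$. Taking $j=0$ and $j=1$ gives \eqref{eq:window}. For the converse, the output is nondecreasing in $a$. It is nonnegative at $0$, less than $k$ at $kb-1$, at least $k$ at $kb$, and less than $n+1$ at~$N$.
\end{proof}

\subsection{Reciprocal Rounded Down}
By \eqref{eq:Wlow}, condition (D) holds whenever $d\le1$ or $L=1$.

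\begin{lemma}\label{lem:down}
Assume $(\mathrm D)$. Let $Z=dL$ if $d\le1$, and $Z=\max\bigl((d-\frac12)L,\ dK-L\bigr)$ if $d>1$. Then $(y^-,Zu)$ is valid on $[0,2^p]$, with the floor or with truncation. If $d\le1/2$, so is $(y^-,0)$.
\end{lemma}
\begin{proof}
The number $Z$ is positive. It is a power of two times one of $\rho$, $\rho-2^{e-1}$ and $\rho K-2^{p-1}$, all integers of magnitude below $2^p$. So $Zu\in\F$. We apply Lemma~\ref{lem:window} with $\varphi(k)=P(k)-dk$.

\emph{Case $d\le1$.} For $k\le2L$ we have $P(k)\le L$ and
\[
  -dP(k)\le(1-2d)P(k)\le\varphi(k)<(1-d)P(k).
\]
Thus $0\le\varphi(k)+dL<L\le W^-$. If $d\le1/2$, then also $0\le\varphi(k)<L$.

\emph{Case $d>1$.} For $k\le L$, $\varphi(k)\ge(\frac12-d)k\ge-(d-\frac12)L$. For $L<k\le K$, $\varphi(k)\ge L-dK$. So $\varphi(k)+Z\ge0$ for $k\le K$.

For $k\ge2$, $\varphi(k)\le k-1-dk\le-d$, so the maximum of $\varphi$ is $\varphi(1)=\frac12-d$. It remains to show that $Z+\frac12-d<W^-$. If $Z=(d-\frac12)L$, this is (D). Otherwise, $d-1<m/2$ and $K<2L/m$ give $Z=K+(d-1)K-L<K\le W^-$.
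\end{proof}

We shall also use the following consequence of a failure of (D):
\begin{equation}\label{eq:notD}
  \text{if (D) fails, then }L\ge2\text{ and }d>\frac12+\frac2m .
\end{equation}
Indeed, then $d>1$, and $b\ge3$ gives $(d-\frac12)L\ge W^-+d-\frac12=\frac{2L}m+d\bigl(1-\frac1b\bigr)-\frac12>\frac{2L}m$.

\subsection{Floor or Ceiling: Proof of Theorem~\ref{th:full}}
If $b$ is a power of two, then $\alpha=0$ and the computation is exact. If $2^{p-1}<b<2^p$, then $L=1$ and Lemma~\ref{lem:down} applies. Otherwise $L\ge2$. The number $\alpha$ is $du$ or $-d'u$, hence an integer of magnitude below $b$ times $2^{-e-p}$, so the fma computes it exactly.

If $\alpha>0$, then $y=y^-$ and $d\le m/2<1$. Lemma~\ref{lem:down} applies with $z=duL=\alpha L$.

If $\alpha<0$, then $y=y^+$ and $0<\sigma=d'\le m/2<1$. We have $z=-1+Zu$ with $Z=\lfloor W\rfloor-\lceil\sigma L/2\rceil$. At $a=kb-j$,
\[
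  t=ay+z=k-1+(\sigma k-jW+Z)\,u .
\]
The output is nondecreasing in $a$, so three kinds of dividends need checking.

\paragraph{The dividend $0$.}
Since $L/2$ is an integer, $Z\ge K-L/2\ge L/2\ge1$. Also $Z<W<2^p$. So $z$ is a multiple of $u$ in $(-1,0)$. It belongs to $\F$, Algorithm~\ref{alg:setup} computes it without rounding error, and $\lceil z\rceil=0$.

\paragraph{Dividends $kb$, for $1\le k\le K$.}
We need $\RN(t)>k-1$. For $k=1$ this holds because $t>0$. For $k\ge2$, by \eqref{eq:R2}, we need $Z>P(k)-\sigma k$, and it suffices to show $Z\ge(1-\sigma)P(k)$. If $k\le L$, then $P(k)\le L/2\le Z$. If $k>L$, then $P(k)=L$ and $K\ge L+1$, so $Z>K-1-\sigma L/2\ge(1-\sigma)L$.

\paragraph{Dividends $kb-1$, for $1\le k\le K+1$.}
We need $\RN(t)\le k-1$. Note that $W-Z\ge\lceil\sigma L/2\rceil\ge\max(1,\sigma L/2)$. For $k=1$, $t=(\sigma-W+Z)u<0$. For $k\ge2$, by \eqref{eq:R2}, we need $\sigma k-P(k)\le W-Z$. If $k\le L$, then $\sigma k-P(k)\le(\sigma-\frac12)k\le\sigma L/2$. If $k>L$, then $\sigma k-P(k)\le\sigma K-L+\sigma<1$, because $\sigma K<\frac m2\cdot\frac{2L}m=L$.

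\medskip
As $(K+1)b-1\ge2^p$, this covers the whole range.\qed

\subsection{Truncation}
\begin{lemma}\label{lem:up}
Let $\nu\le1$ and $b\le\nu2^p$. Let $\gamma$ be the largest number of the form $m2^i$, $i\in\mathbb Z$, with $\gamma\le\nu$. If $d'\nu+\gamma<1$, then $(y^+,0)$ is valid on $[0,\nu2^p]$ with truncation.
\end{lemma}
\begin{proof}
Let $0\le a\le\nu2^p$ and $k=\lfloor a/b\rfloor+1$. As $ay^+\ge k-1$, the output is at least $k-1$. We have $P(k)b\le\max(a,b/2)\le\nu2^p$, and $P(k)bu$ has the form $m2^i$, so $P(k)bu\le\gamma$. Therefore
\[
  ay^+=\frac ab+\frac{d'au}b\le k-\frac{1-d'\nu}b<k-\frac\gamma b\le k-P(k)u ,
\]
and \eqref{eq:R1} shows that the output is less than~$k$.
\end{proof}

We now prove the existence statements of Theorem~\ref{th:trunc}. Put $\mu=2\kappa$. This number is irrational and satisfies $\mu^2+\mu/2=4$. Divisors beyond the range are trivial, so we may apply Lemma~\ref{lem:up}.

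\paragraph{With an addend: $\nu=\mu/2$.}
If (D) holds, Lemma~\ref{lem:down} suffices. Otherwise $d'<m-\frac12-\frac2m$ by \eqref{eq:notD}, and this bound increases with~$m$. If $m<\mu$, then $\gamma=m/2$ and
\[
  d'\nu+\gamma<\Bigl(\mu-\frac12-\frac2\mu\Bigr)\frac\mu2+\frac\mu2=1 .
\]
If $m>\mu$, then $\gamma=m/4$ and $\nu<m/2$, so
\[
  d'\nu+\gamma<\Bigl(m-\frac12-\frac2m\Bigr)\frac m2+\frac m4=\frac{m^2}2-1<1 .
\]

\paragraph{Without an addend: $\nu=\mu/4$.}
If $d\le1/2$, Lemma~\ref{lem:down} suffices. Otherwise $d'<m-\frac12$. If $m<\mu$, then $\gamma=m/4$ and $d'\nu+\gamma<(\mu-\frac12)\frac\mu4+\frac\mu4=1$. If $m>\mu$, then $\gamma=m/8$ and $d'\nu+\gamma<(m-\frac12)\frac m4+\frac m8=\frac{m^2}4<1$.

\paragraph{Divisors that are not exceptional.}
For Theorem~\ref{th:exc}, we must show that (D) or $(\mathrm U_K)$ yields a valid pair on $[0,2^p-1]$. Lemma~\ref{lem:down} covers (D), so suppose that (D) fails and $(\mathrm U_K)$ holds. Then $L\ge2$ and $d'<1$.

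Take $y=y^+$ and $Z=-\varphi(1)=-(b-\rho+2^{e-1})/2^e$. The numerator is an integer below $2^{e+1}$, so $z=Zu\in\F$, and $z>-1$. As $\varphi$ is increasing, \eqref{eq:window} for $k\le K$ reduces to $\varphi(K)-\varphi(1)<W^+$, which is $(\mathrm U_K)$. Finally $j=(K+1)b-(2^p-1)\ge2$, and
\[
  \varphi(K+1)-\varphi(K)<1+L/2\le L\le W^+ .
\]
Thus $\varphi(K+1)+Z<2W^+$, and Lemma~\ref{lem:window} applies.

\subsection{Conversion to Nearest}
We prove the first half of Theorem~\ref{th:nearest}. For a power of two, $ay+z=(2a+1-b)/(2b)$ belongs to $\F$ and differs from $\lfloor a/b\rfloor$ by less than~$1/2$.

Otherwise $|\sigma|<1$, $W\ge2n$ by \eqref{eq:Wlow}, and $\frac34\le c\le n-\frac14$. Write $Z=W/2-\sigma c+\omega$ with $|\omega|\le\frac14$, and put $\xi_k=\sigma(k-c)+\omega$. At $a=kb-j$,
\begin{equation}\label{eq:near}
  ay+z=k-\tfrac12+\bigl(\xi_k+(\tfrac12-j)W\bigr)u .
\end{equation}
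For $1\le k\le n+1$, the number $k-\frac12$ belongs to $\F$ and its neighbors are within $2P(k)u$. Hence a real number at distance greater than $P(k)u$ from it stays strictly on the same side after rounding.

For $1\le k\le n$ we have $|k-c|+P(k)\le c$. If $k\le P(n)$, this follows from $P(k)<k$. If $k>P(n)$, it follows from $P(k)=P(n)$ and $|k-c|\le(n-P(n))/2$. Since $|\sigma|<1$ and $P(k)<c$,
\[
  |\xi_k|+P(k)<c+\tfrac14\le W/2 .
\]
By \eqref{eq:near}, the rounded value is strictly above $k-\frac12$ at $kb$, and strictly below it at $kb-1$.

Likewise $|\xi_0|<W/2$, that is, $0<Z<W$. So $z$ is a multiple of $u/2$ in $(-\frac12,0)$; it belongs to $\F$ and converts to~$0$. The last dividend is $2^{p-1}-1=(n+1)b-j$ with $j\ge2$, and
\[
  |\xi_{n+1}|+P(n+1)\le(n+1-c)+\tfrac14+n\le2n+\tfrac12<\tfrac32W .
\]
The rounded value there is thus strictly below $n+\frac12$. Monotonicity completes the proof.

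\subsection{Obtaining the Reciprocal Without a Divider}
Algorithm~\ref{alg:setup} takes $\RN(1/b)$ as input. For $p=53$ and $b<2^{32}$, one more of the usual Newton steps~\cite{Harrison} produces it from the value $y_1$, named \texttt{invbd} in~\cite{MP}, whose relative error is proved there to be below $1049\cdot2^{-56}<2^{-45}$.

The number $\beta=1-by_1$ is a multiple of $2^{-e-54}$, with $e\le31$ and $|\beta|<2^{-45}$, so an fma computes it exactly. A second fma rounds $y_1+\beta y_1=(1-\beta^2)/b$, which is within $2^{-90}/b$ of $1/b$. If $b$ is a power of two, the result is $1/b$. Otherwise, the rounding boundaries near $1/b$ are multiples of $2^{-e-55}$, hence at distance at least $2^{-e-55}/b\ge2^{-86}/b$ from it. In both cases we get $\RN(1/b)$, in straight-line code.

\section{Proof of Optimality}
In this section, $y$ and $z$ are arbitrary elements of $\F$.

\subsection{Two Necessary Conditions}
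\begin{lemma}\label{lem:nec}
Let $n\ge2$, $nb\le2^p$, and suppose that $(y,z)$ is valid on $[0,nb]$ with truncation.
\begin{enumerate}
\item If $n\ge L$, then $(\mathrm D)$ or $(\mathrm U_n)$ holds.
\item If $z=0$, then $d\le1/2$ or $d'n+P(n)<W^+$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use \eqref{eq:window}, and the fact that $y\le y^-$ or $y\ge y^+$.

Suppose $y\le y^-$, so that $\sigma\le-d$. If $n\ge L$, then
\[
  (d-\tfrac12)(L-1)\le\varphi(1)-\varphi(L)<W\le W^- .
\]
If $z=0$, then $0\le\varphi(1)\le\frac12-d$.

Suppose $y\ge y^+$, so that $\sigma\ge d'$. By \eqref{eq:W}, both $\varphi(n)-\varphi(1)-W$ and $\varphi(n)-W$ are increasing functions of~$\sigma$, since $n-1>1/b$. The first is negative, so it is negative at $\sigma=d'$, which is $(\mathrm U_n)$. If $z=0$, the same argument applies to the second.
\end{proof}

When $L=1$, (D) holds; when $L\ge2$, we may take $n=K$. This completes the proof of Theorem~\ref{th:exc}(1).

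\subsection{Distribution of the Divisors}
\begin{lemma}\label{lem:equi}
Fix $\eta>0$. As $p\to\infty$ with $\eta p\le e<p$, the points $(m,d/m)$, for $2^e<b<2^{e+1}$, become equidistributed in $[1,2]\times[0,1]$.
\end{lemma}
\begin{proof}
The number $d/m$ is the fractional part of $2^{e+p}/b$. Fix an integer $h\ge1$ and put $f(x)=h2^{e+p}/x$. By Weyl's criterion, it suffices to show that $\sum\exp(2\pi if(b))=o(2^e)$ when $b/2^e$ ranges over a fixed subinterval of $[1,2]$.

We use van der Corput's estimate~\cite[Theorems 5.9 and 5.13]{Titchmarsh}. Let $r\ge2$ and $R=2^{r-1}$. If $f$ is real and $C^r$, with $\lambda\le|f^{(r)}|\le A\lambda$ on an interval of length $M\ge1$, then the sum over that interval is
\[
  O\bigl(A^{2/R}M\lambda^{1/(2R-2)}+M^{1-2/R}\lambda^{-1/(2R-2)}\bigr).
\]
Take $r=\lceil p/e+\frac12\rceil$, which lies between $2$ and $1/\eta+2$. Then $A$ is bounded, $M$ is of order $2^e$, and $\lambda$ is of order $2^{p-re}\in[2^{-3e/2},2^{-e/2}]$. The first term is $o(2^e)$. So is the second, because $2/R>3/(4R-4)$ for $R\ge2$.
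\end{proof}

\subsection{The Constants $\kappa$ and $\kappa/2$}
We finish the proof of Theorem~\ref{th:trunc}. Take $e=\lfloor p/2\rfloor$, so that $L\to\infty$ and $b=o(2^p)$. By \eqref{eq:W}, $W^\pm=2L/m+O(1)$. For $m>\mu$ we have $m+\frac12>\frac4m$. The two open regions
\[
  \frac12+\frac2m<d<m+1-\frac2m\qquad\text{and}\qquad\frac12<d<m+1-\frac4m,
\]
restricted to $\mu<m<\mu+\varepsilon$, are therefore nonempty. Both lie within $0<d<m<2$. Fix a closed box of positive area in each. By Lemma~\ref{lem:equi}, each box contains the point $(m,d)$ of some divisor once $p$ is large.

In the first box, $d-\frac12$ and $d'+1$ exceed $2/m$ by a fixed margin. For large $p$, both (D) and $(\mathrm U_{L+1})$ fail. By Lemma~\ref{lem:nec}, no pair is valid up to
\[
  (L+1)b=\frac m2\,2^p+b<(\kappa+\varepsilon)2^p .
\]

In the second box, $d>\frac12$, and $(d'+1)/2$ exceeds $2/m$ by a fixed margin. For $n=L/2+1$ and large $p$, this gives $d'n+P(n)\ge W^+$. So no pair with $z=0$ is valid up to $nb=\frac m4\,2^p+b<(\kappa/2+\varepsilon)2^p$.\qed

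\subsection{Exceptional Divisors}
\paragraph{Density.}
If $(\mathrm U_K)$ fails, then $d'\cdot2L/m+L>W^+>2L/m$, so $d'>1-m/2$. Together with \eqref{eq:notD}, this places every exceptional divisor in the region
\begin{equation}\label{eq:region}
  \frac12+\frac2m<d<\frac{3m}2-1,\qquad 1<m<2 .
\end{equation}
Conversely, take a compact subset of this region and let $L\to\infty$. On that subset, $K$ and $W^\pm$ equal $2L/m+O(1)$, and eventually $P(K)=L$. Dividing (D) and $(\mathrm U_K)$ by $L$ shows that both eventually fail, uniformly.

The region is nonempty exactly for $m>m_0=(3+\sqrt{57})/6$. By Lemma~\ref{lem:equi}, the limiting proportion is
\[
  \int_{m_0}^2\Bigl(\frac{3m}2-\frac32-\frac2m\Bigr)\frac{\mathrm dm}m=\delta .
\]

\paragraph{Smallest examples.}
By \eqref{eq:region}, an exceptional divisor has $m>7/4$ and $\rho>\frac32\,2^e$. The table lists the divisors with $m>7/4$, up to the first that meets the second condition.

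\begin{center}\small
\setlength{\tabcolsep}{4pt}
\begin{tabular}{l|r|rrr|rrrrrrr|rrr}
  $b$ & 15 & 29 & 30 & 31 & 57 & 58 & 59 & 60 & 61 & 62 & 63 & 113 & 114 & 115\\
  \hline
  $\frac32\,2^e$ & 12 & \multicolumn{3}{c|}{24} & \multicolumn{7}{c|}{48} & \multicolumn{3}{c}{96}\\
  $\rho$, $p=24$ & 8 & 1 & 16 & 8 & 53 & & & & & & & & &\\
  $\rho$, $p=53$ & 1 & 2 & 2 & 4 & 16 & 4 & 1 & 4 & 46 & 8 & 16 & 8 & 32 & 108\\
\end{tabular}
\end{center}

For $b=57$ and $p=24$, we have $L=2^{18}$, $d=53/32$, $d'=1/8$ and $W^\pm<\frac{64}{57}L+1$. The left side of (D) is $\frac{37}{32}(L-1)$, and that of $(\mathrm U_K)$ exceeds $\frac{65}{57}L-1$. Both conditions fail.

For $b=115$ and $p=53$, we have $L=2^{46}$, $d=27/16$, $d'=7/64$ and $W^\pm<\frac{128}{115}L+1$. The left side of (D) is $\frac{19}{16}(L-1)$, and that of $(\mathrm U_K)$ exceeds $\frac{129}{115}L-1$. Both fail again, which finishes the proof of Theorem~\ref{th:exc}.\qed

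\subsection{Conversion to Nearest Even}
We prove the second half of Theorem~\ref{th:nearest}. Suppose that $(y,z)$ is valid on $[0,(L+3)b]$, and write $z=-\frac12+Zu$ with $Z$ real. For $L<k\le L+3\le2L$, the number $k-\frac12$ belongs to $\F$, and its neighbors are at distance $2Lu$.

If $k$ is odd, $k-\frac12$ converts to $k-1$. The rounded value at $kb$ must then be strictly above $k-\frac12$, so $\sigma k+Z\ge L$. If $k$ is even, $k-\frac12$ converts to~$k$. The rounded value at $kb-1$ must then be strictly below $k-\frac12$, so $\sigma k+Z-W\le-L$.

Comparing $k=L+2$ with $k=L+1$ and with $k=L+3$ gives $W\ge2L+|\sigma|$. But $W=2L/m+\sigma/b<2L+|\sigma|$ by \eqref{eq:W}, a contradiction.\qed

\section{Operation Counts}
We have not timed these algorithms. The table lists the operations left in the loop in \emph{binary64}, once the dividend is in floating-point format.

\begin{center}\small
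\begin{tabular}{llp{5.6cm}}
  Method & Dividends & Operations for the quotient\\
  \hline
  \cite{MP}, 32-bit & $<2^{32}$ & multiplication, conversion, integer multiply-add, adjustment\\
  \cite{MP}, 64-bit & $<2^{64}$ & two multiplications, three conversions, two integer multiply-adds, adjustment, addition, special cases\\
  \cite{GM}, floating-point & $<2^{50}$ & multiplication, truncation\\
  \cite{DFS} & up to about $2^{53}/3$ & multiplication, floor\\
  Theorem~\ref{th:nearest} & $<2^{52}$ & fma, conversion to nearest\\
  Theorem~\ref{th:trunc} & $\le\kappa\,2^{53}$ & fma, truncation\\
  Theorem~\ref{th:full} & $\le2^{53}$ & fma, floor or ceiling\\
\end{tabular}
\end{center}

In the last line, a divisor known only at run time costs an additional absolute value. The remainder does not need it: Algorithm~\ref{alg:loop} returns $a\bmod b$ in three operations, with no test. Our algorithms do not replace the 64-bit algorithm of~\cite{MP} for dividends above~$2^{53}$.

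\section{Related Work}
Division by a constant through an integer multiply-add is due to Magenheimer et al.~\cite{Magenheimer} and Robison~\cite{Robison}; Lemire, Bartlett and Kaser~\cite{LBK} give tight conditions for it. We borrow from Robison the idea of pairing a reciprocal rounded down with an addend, and a reciprocal rounded up with none. In that setting the product is exact, and the two choices together cover every divisor at full width. Theorem~\ref{th:exc} shows that this ceases to be true once the result is rounded to nearest and truncated. Theorem~\ref{th:full} restores it by choosing the conversion as well. Where a fast high-half integer multiplication is available, the integer methods remain natural; see~\cite{MH} for a recent refinement.

Granlund and Montgomery~\cite{GM} divide $(p-3)$-bit integers by multiplying by a biased floating-point reciprocal and truncating. Lef\`evre~\cite{Lefevre} studies the domain on which a multiplication followed by a floor is correct for a given divisor. Our analysis of the case $z=0$ overlaps with that question and serves here as a baseline.

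The closest work is that of Dumas, Fousse and Salvy~\cite{DFS}, who bound the range of multiplication followed by a floor for each combination of rounding modes. With the reciprocal rounded up and the product rounded to nearest, they prove correctness below $2^p/(3+2^{1-p})$. They suggest that the true constant is closer to $3/8$, and give examples approaching that value. Lemma~\ref{lem:up} confirms that the range $\frac38\,2^p$ is attained, for all divisors within it.%
\footnote{Take $\nu=3/8$ and use $d'<m$. If $m\le3/2$, then $\gamma=m/4$ and $d'\nu+\gamma<5m/8<1$. Otherwise $\gamma=m/8$ and $d'\nu+\gamma<m/2<1$.}
Theorem~\ref{th:trunc} shows that no choice of multiplier takes a plain multiplication asymptotically beyond $(\kappa/2)\,2^p$. To reach the full precision, floating-point modular reduction follows the floor with a remainder and conditional corrections, as in~\cite{BGLM}. Algorithm~\ref{alg:loop} removes these corrections for nonnegative inputs.

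Brisebarre, Muller and Raina~\cite{BMR} treat the different problem of correctly rounded floating-point division by a known divisor. There too, a very short sequence works for all but a small fraction of the divisors.

\section{Conclusion and Perspectives}
Once the divisor is fixed, one fma rounded to nearest and one floor or ceiling divide every integer from $0$ to $2^p$ exactly. If the conversion is imposed, part of this range is lost in the worst case. Asymptotically, conversion to nearest even costs one bit, and truncation costs a factor $(\sqrt{65}-1)/8$.

Our proofs have not been checked in a proof assistant. Those of Section~3 use only elementary inequalities and the spacing of floating-point numbers, so they are candidates for formalization alongside the development of~\cite{MP}. We have not determined the corresponding ranges for floor division of dividends of both signs with a single pair of constants, or for conversions that break ties away from zero.

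\end{document}
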